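# The Price of Exact Truth-Telling in Linear-Quadratic MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tanaka and Gupta showed that a Groves tax makes an $\epsilon$-efficient model predictive controller $\epsilon$-incentive compatible. We remove the $\epsilon$ from the incentive guarantee and determine what this costs. The main setting is an unconstrained stabilizable linear plant with bounded, previewed disturbances. Its private, time-varying costs are uniformly strongly convex quadratics with bounded coefficients, each reported once, $T$ steps ahead. If influence between stages decays at rate $\lambda<1$, the Groves tax allows a welfare loss and a gain from misreporting that are both $O(\lambda^{2T})$ per step. We give a randomized mechanism in which no unilateral misreport, even an adaptive one, lowers an agent's expected net cost, and whose loss is $O(T^2\lambda^T)$ per step. For every $\lambda$, a one-generator example shows that both exponents are optimal: pushing the gain below order $\lambda^{2T}/T$ forces a loss of $\Omega(\lambda^T/T)$. In the same example, every deterministic exactly truthful mechanism loses $\Omega(1/T)$ per step. This last rate is attained, even on nonlinear constrained plants that can be reset to a nominal trajectory at bounded cost.

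## I. Introduction

A system operator who runs load frequency control by model predictive control (MPC) needs the generators' costs over the next $T$ steps. These costs are private and change with time. A report affects the state of the grid, and hence every participant's later costs, so the incentives at different times cannot be treated separately.

Tanaka and Gupta [1] proposed to charge each participant the reported costs of the others. Their main theorem states that if the controller is within $\epsilon$ of the social optimum, then no sequence of false reports gains more than $\epsilon$. The guarantee is ex post, so it needs no probabilistic model of future costs. It leaves three questions:

- (A) Can the gain from misreporting be made exactly zero?
- (B) How much efficiency must be given up for this?
- (C) Can the controller remain deterministic?

Exact incentive results are known under other information structures. The dynamic pivot mechanism [2] uses a known Markov model of the types. Ma and Kumar [3] treat deterministic systems whose costs are all reported at the outset, and stochastic linear-quadratic (LQ) systems whose cost parameters are known and whose states are private. Hespanhol and Aswani [4] implement the solution of one finite-horizon problem in Nash equilibrium and study its receding-horizon use numerically. Without strategic agents, the regret of MPC decays exponentially in $T$ [5], [6]. Combined with [1], such bounds make the gain from misreporting exponentially small, but they do not remove it.

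We answer (A)–(C) for unconstrained LQ problems with bounded data (Assumption 1). The table gives rates per time step, with $\lambda$ the decay rate defined in (4).

| Mechanism | Gain from misreporting | Welfare loss |
|---|---|---|
| Groves tax of [1] | $O(\lambda^{2T})$ | $O(\lambda^{2T})$ |
| Randomized (Theorem 1) | $0$ | $O(T^2\lambda^T)$ |
| Any (Theorem 2) | $<c\lambda^{2T}/T$ | $\Omega(\lambda^T/T)$ |
| Best deterministic (Proposition 1, Theorem 3) | $0$ | $\Theta(1/T)$ |

The lower bounds are worst-case statements, proved on one example for each $\lambda\in(0,1)$. Thus a look-ahead of $2T+O(\log T)$ gives exact truthfulness with the efficiency of the first row, and the factor two cannot be reduced in general. Randomization is necessary for any exponential rate.

Several tools are borrowed. The link between truthfulness and concave potentials is due to Rochet [7]. Repairing approximate truthfulness with a small, strongly truthful component appears in [8], [9]. Our truncation of the optimal value is a cluster expansion in the style of Kikuchi [10]. Proposition 1 combines maximal-in-range mechanisms [11] with the synchronization points of [12]. Our contributions are a concave potential that can be computed online, a dither that realizes its gradient against adaptive agents, and the two lower bounds.

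Section II shows that changing the tax alone does not suffice. Section III states the model, and Section IV presents the mechanisms. Section V proves the lower bounds, and Section VI concludes.

## II. Motivating Example

Consider one generator with output $u_t\in\mathbb R$ over stages $t=0,\dots,M-1$. Its state is its previous output, so $x_{t+1}=u_t$, with $x_0=0$. It pays for production and for ramping:
$$
c_t(x_t,u_t)=\tfrac12q_tu_t^2+b_tu_t+\tfrac12(u_t-x_t)^2 . \tag{1}
$$
The coefficients $q_t\in[q,q+2]$ and $b_t\in[-2,2]$ are private, and $q>0$ is public.

Fix all $q_t$ and let $M\ge T+2$. The Hessian of the MPC problem on the window $[t,t+T]$ is tridiagonal and strictly diagonally dominant, with off-diagonal entries $-1$. Its inverse $G^{(t)}$ therefore has positive entries, and MPC applies
$$
u_t=G^{(t)}_{tt}x_t-\sum_{k\ge t}G^{(t)}_{tk}b_k .
$$
Hence $\partial u_{T+1}/\partial b_0\neq0$, whereas $\partial u_0/\partial b_{T+1}=0$.

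Suppose some tax made truth-telling exactly optimal, and let $V(b)$ be the net cost of a truthful generator. Then $V(b')\le V(b)+u(b)^\top(b'-b)$ for all $b,b'$. Since $u$ is linear in $b$, this forces $\nabla V=u$, so the two partial derivatives above would be equal. Therefore no tax makes this controller exactly truthful, whatever the value of $T$.

## III. Problem Formulation

There are $N$ agents and $M$ stages. The plant is $x_{t+1}=f_t(x_t,u_t)$, possibly with public constraints at each stage. Agent $i$ owns the components $z_t^i=(x_t^i,u_t^i)$ of $z_t=(x_t,u_t)$. It incurs a cost $c_t^i(z_t^i)$, described by a private type $\theta_t^i\in\Theta_t^i$. Write $c_t=\sum_ic_t^i$ and $J=\sum_tc_t(z_t)$. Let $J^*$ be the minimum of $J$ when all data are known in advance, and let $z^*$ be a minimizer. Hats denote reported quantities.

### A. Problem setup

A *mechanism with look-ahead $T$* receives the reports for stages $0,\dots,T$ at time $0$, and those for stage $t+T$ at each time $t\ge1$. It then chooses $u_t$ and taxes $p_t^i$, possibly at random. This is the information needed for the general MPC problem of [1, Sec. III]. Reports must lie in $\Theta_t^i$ and are binding. The *net cost* of agent $i$ is $\sum_t(c_t^i(z_t^i)+p_t^i)$. Expected costs and taxes are assumed finite.

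**Definition 1.** A mechanism is *$\delta$-efficient* if, under truthful reports, $\mathbb EJ\le J^*+\delta$ for all data.

**Definition 2.** A mechanism is *$\epsilon$-incentive compatible* if, for every agent, all data, and every fixed sequence of reports by the others, no reporting strategy lowers the agent's expected net cost by more than $\epsilon$ relative to truth-telling. A strategy may use all past and future data and all coins the mechanism has already drawn. We say *exactly incentive compatible* when $\epsilon=0$.

Expectations are taken only over coins. Unlike [1], we make no claim about an agent's incentives after its own earlier lie.

The tax of [1] is
$$
p_t^i=\sum_{j\ne i}\hat c_t^j(z_t^j)+K_t^i, \tag{2}
$$
where $K_t^i$ depends only on public problem data and the others' reports. Theorem 1 of [1] says that (2) makes an $\epsilon$-efficient MPC rule $\epsilon$-incentive compatible. Its proof applies to any deterministic rule.

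### B. Cost and disturbance model

**Assumption 1.** The plant is $x_{t+1}=Ax_t+Bu_t+w_t$, with $(A,B)$ stabilizable and no constraints. The disturbances are fixed in advance and become public $T$ steps ahead. The costs are
$$
c_t^i(z^i)=\tfrac12z^{i\top}H_t^iz^i+b_t^{i\top}z^i,\qquad \theta_t^i=(H_t^i,b_t^i).
$$
Each $\Theta_t^i$ is convex. The symmetric matrices $H_t^i$ have eigenvalues in a fixed interval $[\underline h,\bar h]\subset(0,\infty)$. The vectors $x_0$, $w_t$ and $b_t^i$ have norm at most a fixed $\beta$.

The types may change arbitrarily fast. Below, $C$ and $c$ denote positive constants that do not depend on $T$, $M$, or the realized data.

### C. Reduction to a banded problem

Choose a gain $F$ that places all controllable modes at zero. Then $A_F=A+BF$ is stable, and $A_F^nB=0$ for some $n\ge1$. Substitute $u_t=Fx_t+v_t$, and let $\bar z$ be the trajectory for $v=0$. It is uniformly bounded, and
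$$
x_t=\bar x_t+\sum_{k=1}^nA_F^{k-1}Bv_{t-k},
$$
where $v_t=0$ for $t<0$. So $z_t$ involves only $v_{t-n},\dots,v_t$, and
$$
J(v;\theta)=J(0;\theta)+g^\top v+\tfrac12v^\top Sv . \tag{3}
$$
The symmetric block matrix $S$ is *banded*, meaning that $S_{rs}=0$ for $|r-s|>n$.

We regard $d=(S,g)$ as a point of the Euclidean space $\mathcal D$ of such pairs, with $\|d\|^2=\|S\|_{\rm Frob}^2+\|g\|^2$. It has the following properties.

- It is linear in $\theta$. For fixed $x_0$ and disturbances, its *admissible* values therefore form a convex set.
- Its $r$-th block row $d_r=(S_{r\cdot},g_r)$ is bounded and depends only on data of stages up to $r+n$.
- The spectrum of $S$ lies in a fixed interval $[\alpha,\bar\alpha]$ with $0<\alpha<\bar\alpha$. The lower bound holds because $v_t=(u_t-\bar u_t)-F(x_t-\bar x_t)$.

For an interval $I$ of stages, let $S_I$ and $g_I$ be the restrictions to $I$. Intervals are always clipped to $[0,M-1]$. Fix any $\lambda\in(0,1)$ and $C_0$ such that
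$$
\|(S_I^{-1})_{rs}\|\le C_0\lambda^{|r-s|} \tag{4}
$$
for all $M$, $I$ and admissible data. Such constants always exist (cf. [13]). Indeed, $S_I^{-1}=\bar\alpha^{-1}\sum_k(\mathrm{Id}-S_I/\bar\alpha)^k$, and the $k$-th term has bandwidth $kn$, so $\lambda=(1-\alpha/\bar\alpha)^{1/n}$ works.

Let $v^I$ minimize (3) among vectors supported on $I$. The minimum of $g^\top v+\frac12v^\top Sv$ over these vectors is
$$
\Phi_I(d)=-\tfrac12g_I^\top S_I^{-1}g_I,\qquad \Phi_\emptyset=0 .
$$
For the full interval, write $v^*$ and $\Phi$. By (4), $\|v_t^*\|\le C$. Also,
$$
J(v;\theta)-J^*=\tfrac12(v-v^*)^\top S(v-v^*). \tag{5}
$$

We can now justify the first row of the table. At time $t$, apply $v_t=v_t^I$ with $I=[t-T+n,t+T-n]$. On $I$ we have $v^*-v^I=-S_I^{-1}S_{I,I^c}v^*_{I^c}$, so (4) gives $\|v_t-v_t^*\|\le C\lambda^T$. By (5), this rule is $C\lambda^{2T}M$-efficient. With the tax (2), it is $C\lambda^{2T}M$-incentive compatible.

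## IV. Proposed Online Mechanism

The expected value of (3) is linear in the first and second moments of $v$. We will make these moments equal to the gradient of a concave function of $d$.

The function $\Phi$ is concave, being a minimum of linear functions. If $\Pi$ sets the entries outside the band to zero, then
$$
\nabla\Phi_I=\big(\tfrac12\Pi(v^Iv^{I\top}),\,v^I\big). \tag{6}
$$
However, $\nabla\Phi$ depends on the distant future. We therefore truncate $\Phi$, restore concavity, and supply the required second moments by a small dither.

For $r\le s$, define
$$
W_{[r,s]}=\Phi_{[r,s]}-\Phi_{[r+1,s]}-\Phi_{[r,s-1]}+\Phi_{[r+1,s-1]} .
$$
Telescoping gives $\sum_{s=t}^kW_{[t,s]}=\Phi_{[t,k]}-\Phi_{[t+1,k]}$, and hence $\Phi=\sum_IW_I$. The following estimate is proved in the Appendix.

**Lemma 1.** There is a constant $C_1$ such that, for admissible $d$, $|I|\ge n+2$, $h\in\mathcal D$ and $k=0,1,2$, the $k$-th derivative in direction $h$ satisfies
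$$
|\partial_h^kW_I(d)|\le C_1\lambda^{|I|}\Big(\sum_{t\in I}\|h_t\|\Big)^k .
$$

Let $T\ge4n+1$, and put
$$
L=T-3n,\qquad \eta=C_1\sum_{k>L}k^2\lambda^k\le CT^2\lambda^T .
$$
With $\kappa$ to be chosen in Lemma 2, define $\Psi=\sum_t\Psi_t$, where
$$
\Psi_t(d)=\Phi_{[t,t+L-1]}-\Phi_{[t+1,t+L-1]}-\eta\|d_t\|^2+\tfrac\kappa2\operatorname{tr}S_{tt}.
$$
Write
$$
\nabla\Psi=(\tfrac12\Gamma,\mu),\qquad \Sigma=\Gamma-\Pi(\mu\mu^\top).
$$

**Lemma 2.** There is a constant $C_2$ such that, with $\kappa=C_2\eta$, the following hold for admissible $d$ and $\hat d$.

(a) $\Psi(d)\le\Psi(\hat d)+\langle\nabla\Psi(\hat d),d-\hat d\rangle-\frac\eta2\|d-\hat d\|^2$.

(b) $\|\mu_t-v_t^*\|\le C\eta$ for every $t$.

(c) For every scalar index $a$, $\ \sum_{a'\ne a}|\Sigma_{aa'}|\le\Sigma_{aa}\le C\eta$.

*Proof.* Let $R=\sum_{|I|>L}W_I$. Then
$$
\Psi=\Phi-R-\eta\|d\|^2+\tfrac\kappa2\operatorname{tr}S. \tag{7}
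$$
Each stage lies in at most $k$ intervals of length $k$. By Lemma 1 and Cauchy–Schwarz,
$$
|\partial_h^2R|\le C_1\sum_{|I|>L}|I|\lambda^{|I|}\sum_{t\in I}\|h_t\|^2\le\eta\|h\|^2 .
$$
Since $\Phi$ is concave, $\partial_h^2\Psi\le-\eta\|h\|^2$ on the convex admissible set. This proves (a).

Only intervals containing $t$ contribute to block row $t$ of $\nabla R$. So every entry of $\nabla R$ has absolute value at most $C_1\sum_{k>L}k\lambda^k\le\eta$. From (6) and (7),
$$
\mu=v^*-\nabla_gR-2\eta g,\qquad
\Gamma=\Pi(v^*v^{*\top})-2\nabla_SR-4\eta S+\kappa\,\mathrm{Id}.
$$
This proves (b). The entries of $v^*$ and $d$ are bounded, and so is $\eta$. Hence the banded matrix $\Sigma-\kappa\,\mathrm{Id}$, which does not depend on $\kappa$, has absolute row sums at most $C_2\eta$ for some constant $C_2$. Taking $\kappa=C_2\eta$ proves (c). ∎

Order the scalar coordinates of $v$ by stage, and let $e_a$ be the unit vectors. For each pair $\ell=(a,a')$ within the band with $a\le a'$, define
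$$
\xi_\ell=\begin{cases}|\Sigma_{aa'}|^{1/2}\big(e_a+\operatorname{sgn}(\Sigma_{aa'})e_{a'}\big),&a<a',\\[2pt]
\big(\Sigma_{aa}-\sum_{a''\ne a}|\Sigma_{aa''}|\big)^{1/2}e_a,&a=a'.\end{cases}
$$
These vectors are well defined by Lemma 2(c), and $\sum_\ell\xi_\ell\xi_\ell^\top=\Sigma$.

**Algorithm 1 (dithered MPC, step $t$).** The quantities $\mu$ and $\xi_\ell$ are evaluated at the reported data $\hat d$.

1. Receive the new reports.
2. For each $\ell=(a,a')$ with $a$ in stage $t$, draw an independent fair sign $\sigma_\ell\in\{\pm1\}$.
3. Apply $u_t=Fx_t+v_t$, where $v=\mu+\sum_\ell\sigma_\ell\xi_\ell$.
4. Charge each agent the tax (2) plus the common correction
$$
\rho_t=\Psi_t(\hat d)+\hat c_t(\bar z_t)-\hat c_t(z_t).
$$

### A. Incentive compatibility

**Theorem 1.** Under Assumption 1, and for $T\ge4n+1$, Algorithm 1 is a mechanism with look-ahead $T$ that has the following properties.

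(a) It is exactly incentive compatible. Moreover, a truthful agent's net cost does not depend on the coins.

(b) Under truthful reports, for every outcome of the coins,
$$
\max_t\|z_t-z_t^*\|\le CT\lambda^{T/2},\qquad J-J^*\le CT^2\lambda^TM .
$$

*Proof.* We first check the look-ahead. At time $t$, the block rows of $\hat d$ up to $t+T-n=t+L+2n$ are known. Block row $r$ of $\nabla\Psi$ uses only rows of $\hat d$ up to $r+L-1$. Therefore:

> $(\ast)$ Before the coins of time $t$ are drawn, the rows of $\hat d$, $\mu$ and $\Gamma$ up to $t+2n$ are determined. So are the rows of $\Sigma$ up to $t+n$.

In particular, each $\xi_\ell$ is known before its coin is drawn. A coin drawn at time $t$ affects only $v_t,\dots,v_{t+n}$. So steps 3 and 4 can be carried out at time $t$.

(a) Fix agent $i$ and the others' reports. By conditioning on any private randomness, we may assume that the agent's reports are functions of the coins already drawn. Let $\theta=(\theta^i,\hat\theta^{-i})$, and let $d$ be the corresponding data, which is not random. Put $\Delta=(\Delta S,\Delta g)=d-\hat d$.

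The agent's cost plus the tax (2) sums to $J(v;\theta)+\sum_tK_t^i$. By (3),
$$
\sum_t\rho_t=\Psi(\hat d)-\hat g^\top v-\tfrac12v^\top\hat Sv. \tag{8}
$$
So the net cost is
$$
\Lambda+\Psi(\hat d)+\Delta g^\top v+\tfrac12v^\top\Delta S\,v,\qquad \Lambda=J(0;\theta)+\sum_tK_t^i .
$$
The term $\Lambda$ depends on neither the agent's reports nor the coins. Truth-telling gives $\Delta=0$, and hence the sure net cost $\Lambda+\Psi(d)$.

For an arbitrary strategy, order the coins as they are drawn and substitute $v=\mu+\sum_\ell\sigma_\ell\xi_\ell$. Since $\sigma_\ell^2=1$, $\sum_\ell\xi_\ell\xi_\ell^\top=\Sigma$, and $\Delta S$ is banded,
$$
\Delta g^\top v+\tfrac12v^\top\Delta S\,v=\langle\nabla\Psi(\hat d),\Delta\rangle+\sum_\ell\sigma_\ell\zeta_\ell,
$$
where
$$
\zeta_\ell=\xi_\ell^\top\Big(\Delta g+\Delta S\,\mu+\Delta S\sum_{\ell'<\ell}\sigma_{\ell'}\xi_{\ell'}\Big).
$$
Suppose $\sigma_\ell$ is drawn at time $t$. Then $\xi_\ell$ is supported on stages $t,\dots,t+n$. So $\zeta_\ell$ involves $\Delta$ only through rows up to $t+n$, and $\mu$ only through rows up to $t+2n$. By $(\ast)$, it is determined before $\sigma_\ell$ is drawn, and $\mathbb E[\sigma_\ell\zeta_\ell]=0$. Lemma 2(a) now bounds the expected net cost from below:
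$$
\Lambda+\mathbb E\big[\Psi(\hat d)+\langle\nabla\Psi(\hat d),\Delta\rangle\big]\ \ge\ \Lambda+\Psi(d)+\tfrac\eta2\,\mathbb E\|\Delta\|^2 .
$$

(b) A bounded number of the $\xi_\ell$ meet any given stage, and each has norm at most $C\sqrt\eta$. With Lemma 2(b), this gives $\|v_t-v_t^*\|\le C\sqrt\eta$. The first bound follows because $z_t$ involves only $v_{t-n},\dots,v_t$. The second follows from (5). ∎

By (6), each step after the first requires two new banded linear systems with at most $L$ blocks. For a fixed plant, this takes $O(T)$ arithmetic operations.

### B. Choice of free parameters

The correction to the tax of [1] is small. Lemma 1 and (7) give $|\Psi-\Phi|\le C\eta M$. Combining this with (8) and Theorem 1(b), applied to the reported data, gives $|\sum_t\rho_t|\le CT^2\lambda^TM$.

The terms $K_t^i$ can provide a participation guarantee. Fix a public default type sequence for agent $i$, and choose $K_t^i$ so that reporting the default has zero expected tax at each stage. By Theorem 1(a), truthful participation is then no worse in expectation than being dispatched, untaxed, under the default type.

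### C. A deterministic mechanism for general plants

In this subsection the plant, the stage constraints and the costs are arbitrary, and we assume that minima are attained. Let $\bar z$ be a feasible trajectory that does not depend on the types. Both $\bar z$ and the plant are known $T$ steps ahead.

Call the problem *resettable* if there are constants $n$ and $D$ such that, for all types, some optimal trajectory has the following property. For each $k\ge n$, it can be altered on stages $k-n,\dots,k+n-1$ alone into a feasible trajectory with $x_k=\bar x_k$, at an extra cost of at most $D$.

**Proposition 1.** For a resettable problem and $T\ge2n$, there is a deterministic, exactly incentive compatible, $DM/T$-efficient mechanism with look-ahead $T$. Problems satisfying Assumption 1 are resettable.

*Proof.* Require $x_k=\bar x_k$ at $k=T,2T,\dots$. At the start of each block of $T$ stages, minimize the reported cost of that block, and then execute the whole plan. Charge the tax (2).

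The resulting trajectory minimizes the total reported cost over a set that does not depend on the reports. Up to $\sum_tK_t^i$, the net cost of agent $i$ is the total cost under $(\theta^i,\hat\theta^{-i})$. So truth-telling minimizes it.

The alterations of an optimal trajectory at $k=T,2T,\dots$ occupy disjoint sets of stages and can be combined. There are at most $M/T$ of them, which gives the efficiency bound.

Under Assumption 1, replace $v^*_{k-n},\dots,v^*_{k-1}$ by zero. This gives $x_k=\bar x_k$, and by (5) the extra cost is bounded. ∎

For a single impulse disturbance, this mechanism does better. Suppose that Assumption 1 holds with $b=0$, $w=0$ and $A_F^n=0$. Then $g$ is supported on the first $n$ stages, so $\|v_t^*\|\le C\lambda^t\|x_0\|$. Replacing $v_t^*$ by zero for all $t\ge T-n$ meets every reset. The total loss is therefore at most $C\lambda^{2T}\|x_0\|^2$, uniformly in $M$.

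## V. A Special Case

We return to the generator (1) and show that the rates above are essentially optimal. Assumption 1 holds with $F=0$, $n=1$, $v=u$ and $g=b$. The matrix $S$ is tridiagonal, with off-diagonal entries $-1$. Its diagonal entries are $2+q_t$, except that the last is $1+q_{M-1}$. Each $S_I^{-1}$ has nonnegative entries. With $G=S^{-1}$,
$$
u^*=-Gb,\qquad J-J^*\ge\tfrac q2\|u-u^*\|^2. \tag{9}
$$

Define $\lambda\in(0,1)$ by $\lambda+\lambda^{-1}=2+q$. Every $\lambda\in(0,1)$ arises from some $q>0$. For $r\in I$, the vector $\varphi_s=\lambda^{|s-r|}+\lambda^{2M-1-r-s}$ satisfies $S_I\varphi\ge(\lambda^{-1}-\lambda)e_r$ entrywise. Multiplying by $S_I^{-1}$ shows that (4) holds with this $\lambda$. Rows $t$ and $t+1$ of $SG=\mathrm{Id}$ also give
$$
G_{tt}\ge(4+q)^{-1},\qquad G_{t,t+1}\ge(4+q)^{-2}. \tag{10}
$$

Given a mechanism, let $V(\theta)$ be the expected net cost of a truthful generator. Let $y(\theta)$ have components $y_{b_t}=\mathbb Eu_t$ and $y_{q_t}=\frac12\mathbb Eu_t^2$. A generator of type $\theta'$ may report $\theta$, so $\epsilon$-incentive compatibility implies
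$$
V(\theta')\le V(\theta)+\langle y(\theta),\theta'-\theta\rangle+\epsilon. \tag{11}
$$
We use only (11) and the limit on the look-ahead. The lower bounds therefore also cover mechanisms that allow reports to be revised.

### A. The exponents are optimal

**Theorem 2.** For the generator (1), there are $c>0$ and $T_0$, depending only on $q$, with the following property. If $T\ge T_0$ and $M\ge4T$, then every $\delta$-efficient, $\epsilon$-incentive compatible mechanism with look-ahead $T$, randomized or not, satisfies
$$
\delta\ge c\,\lambda^TM/T\qquad\text{or}\qquad\epsilon\ge c\,\lambda^{2T}M/T .
$$

With $\epsilon=0$, this shows that Theorem 1 is optimal up to a factor $O(T^3)$. It also shows that, for a controller with loss $O(\lambda^{2T}M)$ and large $T$, no tax improves the incentive bound $O(\lambda^{2T}M)$ from [1] by more than a factor $O(T)$.

*Proof.* Let $k=\lfloor T/2\rfloor+1$, so that $T<2k\le T+2$. Let $\nu=\lfloor M/4k\rfloor$, which is at least $M/(8T)$ for $T\ge2$. For $0\le j<\nu$, put
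$$
r_j=4kj,\qquad t_j=r_j+k,\qquad s_j=r_j+2k .
$$
Let $\tau=2\pi/P$ for an integer $P\ge4$ to be chosen. Draw independent fair signs $\omega_j$, and independent angles $\phi_j$ uniform on the multiples of $\tau$ modulo $2\pi$. Define a random type $\theta$ by
$$
b_{r_j}=\cos\phi_j,\qquad q_{t_j}=q+1+\sin\phi_j,\qquad b_{s_j}=\omega_j,
$$
with all other $b_t=0$ and all other $q_t=q$.

Obtain $\theta'$ by replacing each $\phi_j$ with $\phi_j-\omega_j\tau$. Then $\theta$ and $\theta'$ have the same finitely supported law, so (11) gives $\epsilon\ge\mathbb E\langle y(\theta),\theta-\theta'\rangle$. The coordinates that change are
$$
\begin{aligned}
b_{r_j}-b'_{r_j}&=(1-\cos\tau)\cos\phi_j-\omega_j\sin\tau\sin\phi_j,\\
q_{t_j}-q'_{t_j}&=(1-\cos\tau)\sin\phi_j+\omega_j\sin\tau\cos\phi_j .
\end{aligned}
$$
Since $s_j>r_j+T$, the input $u_{r_j}$ is chosen before $\omega_j$ is reported. Hence $\mathbb E[u_{r_j}\omega_j\sin\phi_j]=0$, and
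$$
\epsilon\ge\frac{\sin\tau}2\sum_j\mathbb E[u_{t_j}^2\omega_j\cos\phi_j]-\frac{\tau^2}2\sum_j\mathbb E\big[|u_{r_j}|+u_{t_j}^2\big]. \tag{12}
$$

We first evaluate the first sum with $u^*$ in place of $u$. Fix $t=t_j$. Each of the sequences $\gamma_l=G_{t,t\pm l}$ satisfies $(2+q)\gamma_l=\gamma_{l-1}+\gamma_{l+1}$ for $1\le l\le k$, and $\gamma_{k+1}\ge0$. Here we set $G_{t,-1}=0$. The maximum principle gives $\gamma_l\ge G_{tt}(\lambda^l-\lambda^{2k+2-l})$. With (10), this yields
$$
G_{t_jr_j}\ge c\lambda^k,\qquad G_{t_js_j}\ge c\lambda^k .
$$
The matrix $G$ does not depend on the signs, and $|t_j-r_l|\ge3k$ for $l\ne j$. Averaging over the signs, and using (4) and $\mathbb E\cos^2\phi_j=\frac12$, we get
$$
\mathbb E[(u^*_{t_j})^2\omega_j\cos\phi_j]
=2\,\mathbb E\Big[G_{t_js_j}\cos\phi_j\sum_lG_{t_jr_l}\cos\phi_l\Big]\ge c\lambda^{2k}-C\lambda^{4k}.
$$

Now suppose that $\delta\le c_0\nu\lambda^{2k}$ for a constant $c_0\le1$. By (9), $\mathbb E\|u-u^*\|^2\le2\delta/q$. The entries of $u^*$ are bounded, so the second sum in (12) is at most $C\nu$. Every nonzero $b_t$ lies at distance at least $k$ from $t_j$, so $|u^*_{t_j}|\le C\lambda^k$. By Cauchy–Schwarz,
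$$
\sum_j\mathbb E\big|u_{t_j}^2-(u_{t_j}^*)^2\big|\le C\delta+C\lambda^k\sqrt{\nu\delta}\le C\sqrt{c_0}\,\nu\lambda^{2k}.
$$
For small $c_0$ and large $T_0$, (12) therefore gives
$$
\epsilon\ge\nu\,(c'\tau\lambda^{2k}-C'\tau^2),
$$
with positive constants $c',C'$ that do not depend on $P$. Enlarging $T_0$ if necessary, choose $P$ so that $\tau$ lies between $c'\lambda^{2k}/(4C')$ and $c'\lambda^{2k}/(2C')$. Then $\epsilon\ge c\nu\lambda^{4k}$. Since $\nu\ge M/(8T)$ and $\lambda^{2k}\ge\lambda^{T+2}$, the theorem follows. ∎

### B. Randomization is necessary

Let $\epsilon=0$. By (11), $V$ is a minimum of affine functions, so it is concave, and $y(\theta)$ is a supergradient at $\theta$. A concave function is differentiable almost everywhere. We can therefore choose $\theta^0$ so that $V$ is differentiable at every point of
$$
\mathcal G=(\theta^0+\mathbb Q^{2M})\cap\operatorname{int}\Theta,
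$$
where $\Theta$ is the box of all type sequences. The grid $\mathcal G$ is a dense product set, and $y=\nabla V$ on it. All statements about dependence below refer to this grid.

**Lemma 3.** Let $a\ne a'$ be scalar coordinates of $\theta$, and suppose that $y_a$ does not depend on $\theta_{a'}$. Then $y_{a'}$ does not depend on $\theta_a$. Moreover, every component of $y$ has zero mixed difference over every grid rectangle in the coordinates $(a,a')$.

*Proof.* Restrict $V$ to two lines in direction $a$ through grid points that differ only in $\theta_{a'}$. The restrictions are concave and have equal derivatives on a dense set, so they differ by a constant. By density and continuity,
$$
V(\theta+he_a+h'e_{a'})-V(\theta+he_a)-V(\theta+h'e_{a'})+V(\theta)=0
$$
for all rectangles in the interior of $\Theta$. Differentiating in $h'$ at $h'=0$ gives the first claim. Differentiating in $\theta$ gives the second. ∎

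**Theorem 3.** For the generator (1) and $T\ge1$, every deterministic, exactly incentive compatible, $\delta$-efficient mechanism with look-ahead $T$ satisfies
$$
\delta\ge\frac{q}{2(4+q)^4}\Big\lfloor\frac M{3T+1}\Big\rfloor .
$$

*Proof.* Here $y_{b_t}=u_t$ and $y_{q_t}=u_t^2/2$.

*Step 1: $u_t$ depends only on the types of stages $t-T,\dots,t+T$.* Later stages have not been reported. For $k<t-T$, neither $y_{b_k}$ nor $y_{q_k}$ depends on $b_t$. By Lemma 3, $u_t$ then depends on neither $b_k$ nor $q_k$.

*Step 2: for each $r\le M-T-2$, there are $t\in[r,r+T]$, $t'\in\{t,t+1\}$, and a grid line in direction $b_{t'}$ along which $u_t$ is constant.* If $u_r$ does not depend on $b_r$, take $t=t'=r$. Otherwise, let $t$ be the last stage whose input depends on $b_r$. Step 1 gives $r\le t\le r+T$. Choose grid points $\theta,\theta'$ that differ only in $b_r$ and have $u_t(\theta')\ne u_t(\theta)$.

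Since $u_{t+1}$ does not depend on $b_r$, Lemma 3 applies to the coordinates $(b_{t+1},b_r)$. So when $b_{t+1}$ is varied in both $\theta$ and $\theta'$, the differences
$$
u_t(\theta')-u_t(\theta)\qquad\text{and}\qquad u_t(\theta')^2-u_t(\theta)^2
$$
stay constant. The first is nonzero, so their ratio $u_t(\theta')+u_t(\theta)$ is constant too. Hence $u_t(\theta)$ is constant, and we take $t'=t+1$.

*Step 3: these lines can be combined.* Apply Step 2 with $r=j(3T+1)$ for $0\le j<\lfloor M/(3T+1)\rfloor$, obtaining stages $t_j$ and $t_j'$. The intervals $[t_j-T,t_j+T]$ are disjoint. Choose a grid type that, on the $j$-th interval, agrees with a point of the $j$-th line. Then let each $b_{t_j'}$ independently take one of two grid values at distance $2$, with equal probability.

By Steps 1 and 2, no $u_{t_j}$ is affected by these choices. Given the other choices, however, $u^*_{t_j}$ takes two values at distance $2G_{t_jt_j'}$. By (10),
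$$
\mathbb E(u_{t_j}-u^*_{t_j})^2\ge(4+q)^{-4}.
$$
Summing over $j$ and using (9) completes the proof. ∎

## VI. Conclusion

For unconstrained LQ problems with bounded data and binding reports, the approximate incentive guarantee of [1] can be made exact. A dithered controller does so with a loss of $O(T^2\lambda^T)$ per step, and this exponent is optimal in the worst case. For deterministic exactly truthful mechanisms, the optimal worst-case rate is $\Theta(1/T)$.

We have not closed the polynomial gap between Theorems 1 and 2. For constrained or nonlinear plants, we have proved only the $O(1/T)$ rate, under a reset condition. Budget balance is not addressed, nor is the variant in [1, Sec. V] in which future weights are not reported in advance.

## Appendix: Proof of Lemma 1

Let $I=[r,s]$ with $s-r>n$, so that $S_{rs}=0$. Put $O=[r+1,s-1]$ and, in this appendix, $G=S_O^{-1}$. For $a\in\{r,s\}$, define
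$$
Y_a=S_{aa}-S_{aO}GS_{Oa},\qquad \gamma_a=g_a-S_{aO}Gg_O,\qquad X=-S_{rO}GS_{Os}.
$$
Minimizing first over the variables in $O$ gives $\Phi_I=\Phi_O+\psi(Y,\gamma,X)$, where
$$
\psi(Y,\gamma,X)=-\frac12\begin{pmatrix}\gamma_r\\\gamma_s\end{pmatrix}^{\!\top}\begin{pmatrix}Y_r&X\\X^\top&Y_s\end{pmatrix}^{-1}\begin{pmatrix}\gamma_r\\\gamma_s\end{pmatrix}.
$$
In the same way, $\Phi_{O\cup\{a\}}=\Phi_O-\frac12\gamma_a^\top Y_a^{-1}\gamma_a$. Therefore
$$
W_I=\psi(Y,\gamma,X)-\psi(Y,\gamma,0)=\langle X,\chi(Y,\gamma,X)\rangle, \tag{13}
$$
where $\chi=\int_0^1(\nabla_X\psi)(Y,\gamma,\tau X)\,d\tau$.

The block matrix in $\psi$ is a Schur complement of $S_I$, so its spectrum lies in $[\alpha,\bar\alpha]$. The same holds with $\tau X$ in place of $X$ for $0\le\tau\le1$, since that matrix is a convex combination of the original and its block diagonal. By (4), $\gamma$ is bounded. Thus $\chi$ is a fixed smooth function evaluated in a fixed compact subset of its domain. Its derivatives up to order two are bounded there.

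It remains to bound the derivatives of the arguments. Write $h=(h^S,h^g)$ and $|h|=\sum_{t\in I}\|h_t\|$. We have
$$
\partial_h^kG=(-1)^kk!\,G(h_O^SG)^k .
$$
The matrix $h^S$ is banded, and the norms of its blocks within $I$ sum to at most $C|h|$. Expand the product, apply (4) to each factor $G$, and use the triangle inequality on the stage indices. This gives
$$
\|(\partial_h^kG)_{aa'}\|\le C\lambda^{|a-a'|}|h|^k,\qquad k=0,1,2 .
$$
Each $S_{aO}$ has at most $n$ nonzero blocks, the blocks of $g$ are bounded, and $\sum_{a'}\lambda^{|a-a'|}\le C$. Hence
$$
\|\partial_h^kY_a\|+\|\partial_h^k\gamma_a\|\le C|h|^k .
$$
The matrix $X$ and its derivatives involve only the blocks $(a,a')$ of $G$ and its derivatives with $a\le r+n$ and $a'\ge s-n$. Hence
$$
\|\partial_h^kX\|\le C\lambda^{|I|}|h|^k .
$$
Apply the product and chain rules to (13). Every resulting term contains $X$ or one of its derivatives as a factor, which proves the lemma. ∎
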